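\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{alemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\oX}{\overline{X}}
\newcommand{\oP}{\overline{P}}
\newcommand{\oQ}{\overline{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tail}{tail}

\title{Multi-stage convex relaxation recovers structured low-rank matrices from nearly the oracle number of measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
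\maketitle

\begin{abstract}
We study the recovery of a low-rank matrix in a given convex set from noisy linear measurements. Bi, Pan and Sun proved geometric convergence of a multi-stage convex relaxation under two hypotheses: a restricted eigenvalue condition on the sampling operator, and a lower bound on the smallest nonzero singular value of the target. We construct a multi-stage convex relaxation that does not need the second hypothesis and needs the first only in expectation. The measurement matrices may be drawn from any distribution on a known finite dictionary that meets this second-moment condition. Up to logarithmic factors, $K$ measurements suffice, where $K$ bounds the squared norms of their projections onto the tangent space at the target. This matches the standard requirement of an oracle that knows the tangent space. No pointwise bound is imposed outside that space, and there is no condition on the sign matrix of the target. We also exhibit isotropic distributions for which nuclear norm minimization and the earlier multi-stage method need order $K^2$ measurements.
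\end{abstract}

\section{Introduction}

In noisy structured low-rank matrix recovery one observes $b=\A\oX+\xi$, where $\A:\R^{n_1\times n_2}\to\R^m$ is linear and $\|\xi\|\le\delta$. The target $\oX$ has rank at most $r$ and lies in a closed convex set $\Omega$, such as a set of Hankel, correlation or density matrices. The usual model is
\begin{equation}\label{model}
\min_{X\in\mathcal F}\ \rank(X),\qquad \mathcal F:=\{X\in\Omega:\ \|\A X-b\|\le\delta\}.
\end{equation}

Bi, Pan and Sun \cite{BPS} approached \eqref{model} by a sequence of convex problems, the first of which is nuclear norm minimization. Let $\vartheta_+(k)$ and $\vartheta_-(k)$ be the supremum and infimum of $\|\A X\|^2/\|X\|_F^2$ over $0<\rank(X)\le k$. Their Assumption~1 amounts to
\begin{equation}\label{oldRE}
\vartheta_+(s)/\vartheta_-(2r+2s)<1+4s/r\quad\text{for some integer }s\ge1.
\end{equation}
They also require $\sigma_r(\oX)$ to exceed at least twice the error bound of the first stage. Under these hypotheses, \cite[Theorems 4.1 and 4.2]{BPS} bound the error and the approximate rank of every iterate. Their error bound converges geometrically to a level that is at least
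\[
\Xi(0):=2\delta\sqrt{\vartheta_+(2r+s)}\big/\vartheta_-(2r+s).
\]

Condition \eqref{oldRE} concerns all low-rank matrices. It fails as soon as one rank-one matrix lies in the kernel of $\A$, which often happens when coefficients in a basis are sampled. It also forces $m\ge 2rn_2$, however small $\Omega$ is.

An oracle that knows the row and column spaces of $\oX$ needs much less. Let $\oP$ and $\oQ$ be the orthogonal projectors onto the column and row spaces, and suppose that
\begin{equation}\label{sampling}
\A X=m^{-1/2}\big(\langle B_1,X\rangle,\dots,\langle B_m,X\rangle\big)^{\top},
\end{equation}
where the $B_i$ are drawn independently from a distribution $\pi$ on a known family $\D$ of $N$ matrices. Let $K>0$ satisfy
\begin{equation}\label{coh}
\|\oP B\|_F^2\le K\quad\text{and}\quad\|B\oQ\|_F^2\le K\qquad\text{for all }B\in\D.
\end{equation}
Up to a factor two, this says that the projection of each $B$ onto the tangent space at $\oX$ has squared norm at most $K$. If $\pi$ is isotropic, the matrix Chernoff inequality makes least squares on that space stable once $m$ is of order $K\ln(n_1+n_2)$. We ask whether convex programming can do as well for every such $\pi$, without knowing the tangent space.

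\subsection{Our main contribution}

The answer is yes, up to logarithmic factors. We improve the main theorem of \cite{BPS} as follows.

First, we give a multi-stage convex relaxation that converges geometrically from every starting point under a condition implied by \eqref{oldRE}. No lower bound on $\sigma_r(\oX)$ is needed (Proposition \ref{propRE} and Theorem \ref{thm1}).

Second, this condition only has to hold for the second moment of $\pi$, and only on $\Omega$. This is our main result, Theorem \ref{thm2}. For example, suppose that $\E\langle B,X-\oX\rangle^2\ge\|X-\oX\|_F^2$ on $\Omega$ and that \eqref{coh} holds. Then
\[
m\ge C\epsilon^{-5}K\ln^2(n_1+n_2)\ln^3(mN)
\]
measurements give, with high probability and for every noise vector,
\[
\|X^k-\oX\|_F\le(1-\epsilon)^{-2}\|\xi\|+\epsilon^{k/2}\|X^0-\oX\|_F .
\]
To our knowledge, recovery under \eqref{coh} for general isotropic distributions is new even without noise, and even for sparse vectors.

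Our subproblems differ from those of \cite{BPS}, and some change is necessary. Proposition \ref{sep} gives isotropic examples in which nuclear norm minimization and the method of \cite{BPS} need order $K^2$ measurements.

\subsection{Related works}

Multi-stage convex relaxation was analyzed for sparse vectors by T.~Zhang \cite{TZ}. Sharp restricted isometry thresholds are known for nuclear norm minimization \cite{CZ} and for the rank-restricted matrix LASSO \cite{RYZ}. We do not enlarge those thresholds. Our gain is for operators that need not have any restricted isometry.

The closest result for general bases is due to Gross \cite{Gross}. For an orthonormal basis $\{E_a\}$ of $d\times d$ matrices, he proves recovery from $O(\mu rd\ln^2d)$ coefficients under either of two hypotheses. One is the uniform bound $\|E_a\|^2\le\mu/d$, under which Liu \cite{Liu} established restricted isometry. The other is a bound of type \eqref{coh} together with $\langle E_a,\operatorname{sgn}\oX\rangle^2\le\mu r/d^2$, where $\operatorname{sgn}\oX$ is the polar factor. For entry sampling, Chen \cite{Chen} removed the sign condition, and the optimal sample size has recently been reached \cite{Hariri,Yan}. Hankel sampling is treated in \cite{CC}. These results use the particular form of the basis, and we claim no better sample size in those two cases.

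For sparse vectors, Rudelson and Zhou \cite{RZ} transfer restricted eigenvalue conditions from the population to the sample when the measurement vectors are sub-Gaussian or uniformly bounded. Rauhut and Ward \cite{RW} allow a separate bound for each coordinate. Adcock, Boyer and Brugiapaglia \cite{ABB} compare $\ell_1$ minimization with the least squares oracle, and match it under further hypotheses that include random signs.

Our penalty is a variational quadratic function of the kind studied in \cite{MMP}, written with the matrix perspective \cite{BCP}. Without the dictionary constraints, it is the squared spectral version of the $k$-support norm \cite{AFS} minus the squared Frobenius norm. Doan and Vavasis \cite{DV} proposed difference-of-convex iterations based on that pair of norms. What we add is the dictionary constraints and the global analysis. The key step is a weighted matrix Khintchine inequality, Lemma \ref{khin}. Two-sided weights of a similar shape appear in \cite{PR}. Appendix B follows the approach of Srebro, Sridharan and Tewari \cite{SST} through worst-case Rademacher complexity. It uses the compression argument of \cite{MY,HKS} and level sets as in \cite{HR}. The proof of Proposition \ref{propRE} uses the polytope idea of \cite{CZ}.

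\subsection{Notation}

We take $1\le r\le n_1\le n_2$ and put $n:=n_1+n_2$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The singular values $\sigma_i(X)$ are nonincreasing and vanish for $i>n_1$. We measure approximate rank by
\[
\tail(X):=\textstyle\sum_{i>r}\sigma_i(X),
\]
which is zero exactly when $\rank(X)\le r$. The projector onto the tangent space is $\mathcal P_{\mathcal T}(Z):=Z-(I-\oP)Z(I-\oQ)$, and
\begin{equation}\label{PT}
\|\mathcal P_{\mathcal T}(Z)\|_F^2\le\|\oP Z\|_F^2+\|Z\oQ\|_F^2 .
\end{equation}
The letter $C$ denotes positive absolute constants. We allow $\delta=\infty$. Condition \eqref{coh} is assumed throughout. When $\A$ is a deterministic operator we take $\D=\emptyset$, so that \eqref{coh} is void.

\section{A penalty for rank and coherence}

Define the compact convex sets
\begin{align*}
\mathcal K_1&:=\{P\in\R^{n_1\times n_1}:\ 0\preceq P\preceq I,\ \tr P\le r,\ \langle P,BB^\top\rangle\le K\ \ \forall B\in\D\},\\
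\mathcal K_2&:=\{Q\in\R^{n_2\times n_2}:\ 0\preceq Q\preceq I,\ \tr Q\le r,\ \langle Q,B^\top B\rangle\le K\ \ \forall B\in\D\}.
\end{align*}
By \eqref{coh}, they contain $\oP$ and $\oQ$, respectively. Put
\begin{align*}
h_1(X)&:=\min\{\|F\|_F^2:\ X=P^{1/2}F,\ P\in\mathcal K_1\},\\
h_2(X)&:=\min\{\|G\|_F^2:\ X=GQ^{1/2},\ Q\in\mathcal K_2\}.
\end{align*}
Both sets contain a positive multiple of $I$, so these values are finite. They are attained by compactness. By Schur complements,
\begin{equation}\label{sdp}
h_1(X)=\min\Big\{\tr Y:\ \begin{pmatrix}P&X\\X^\top&Y\end{pmatrix}\succeq0,\ P\in\mathcal K_1\Big\},
\end{equation}
and similarly for $h_2$. Hence $h:=(h_1+h_2)/2$ is convex. Our penalty is
\[
g(X):=h(X)-\|X\|_F^2=\tfrac12\big(g_1(X)+g_2(X)\big),\qquad g_j(X):=h_j(X)-\|X\|_F^2 .
\]

\begin{lemma}\label{pen}
{\bf(a)} The functions $g_1,g_2$ are nonnegative. Moreover, $g(X)=0$ if and only if the projectors onto the column and row spaces of $X$ lie in $\mathcal K_1$ and $\mathcal K_2$. In particular, $g(\oX)=0$.

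{\bf(b)} Let $y\in\R^{n_1}$ be nonincreasing with $0\le y_i\le\sigma_i(X)$, and let $t=\sum_{i>r}y_i$. Then $g(X)\ge t^2/r+y_rt$.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $g_1$. Let $X=\sum_i\sigma_iu_iv_i^\top$ be a compact SVD and let $(P,F)$ attain $h_1(X)$. The numbers $q_i:=u_i^\top Pu_i$ satisfy $q_i\le1$ and $\sum_iq_i\le r$. Also $\sigma_i=\langle P^{1/2}u_i,Fv_i\rangle\le\sqrt{q_i}\,\|Fv_i\|$. Thus $q_i>0$ and
\[
g_1(X)\ge\textstyle\sum_i\sigma_i^2(1/q_i-1)\ge0 .
\]
If $g_1(X)=0$, then every $q_i$ is $1$. So $P\succeq\sum_iu_iu_i^\top$, and this projector belongs to $\mathcal K_1$. Conversely, if the projector belongs to $\mathcal K_1$, we can use it with $F=X$. This proves (a).

For (b), put $z_i:=\min(y_i,y_r)\le\sigma_i(X)$. The last display and the Cauchy--Schwarz inequality give
\[
g_1(X)\ge\frac{(\sum_iz_i)^2}{r}-\sum_iz_i^2\ge\frac{(ry_r+t)^2}{r}-ry_r^2-y_rt=\frac{t^2}{r}+y_rt.\qedhere
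\]
\end{proof}

Thus the equation $g(X)=0$ expresses both the rank bound and the coherence bound. Since $-\|X\|_F^2=\min_W\{\|W\|_F^2-2\langle W,X\rangle\}$, least squares with the penalty $\rho g$ can be written as
\begin{equation}\label{penprob}
\min_{X\in\mathcal F,\ W}\ \|\A X-b\|^2+\rho\big(h(X)-2\langle W,X\rangle+\|W\|_F^2\big).
\end{equation}

\section{A multi-stage convex relaxation approach}

Like the penalty problem in \cite{BPS}, problem \eqref{penprob} is convex in each block, and the blocks are coupled by a bilinear term. For fixed $X$ the best $W$ is $X$. Alternating minimization therefore takes the following form.

\begin{algorithm}\label{alg}\leavevmode
\begin{description}
\item[(S.0)] Choose $\rho>0$ and any $X^0\in\R^{n_1\times n_2}$. Set $k:=1$.
\item[(S.1)] Compute
\begin{equation}\label{sub}
X^k\in\mathop{\arg\min}_{X\in\mathcal F}\Big\{\|\A X-b\|^2+\rho\big(h(X)-2\langle X^{k-1},X\rangle\big)\Big\}.
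\end{equation}
\item[(S.2)] Increase $k$ by one and return to (S.1).
\end{description}
\end{algorithm}

The objective in \eqref{sub} is continuous and coercive, so $X^k$ exists. Every iterate satisfies the structure constraint exactly. If $\Omega$ has a semidefinite representation, then by \eqref{sdp} each stage is a semidefinite program whose size is polynomial in $n$, $m$, $N$ and the size of that representation.

\section{Theoretical guarantees of Algorithm \ref{alg}}\label{sec4}

Our analysis rests on the following condition.

\begin{assumption}\label{ass}
There are $\alpha>0$ and $\tau\in[0,1)$ such that
\[
\|X-\oX\|_F\le\alpha\|\A(X-\oX)\|+\tau\sqrt{g(X)}\qquad\text{for all }X\in\Omega .
\]
\end{assumption}

This condition involves only the target and the structure set. Since $\vartheta_-(2r+s)\ge\vartheta_-(2r+2s)$, the next result shows that it follows from \eqref{oldRE}.

\begin{proposition}\label{propRE}
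Suppose that $\vartheta_-(2r+s)>0$ and $\kappa:=\vartheta_+(s)/\vartheta_-(2r+s)<1+4s/r$ for an integer $s\ge1$. Then Assumption \ref{ass} holds, for every $\Omega$ and $\D$, with
\[
\alpha=\vartheta_-(2r+s)^{-1/2},\qquad\tau^2=\frac{r(\kappa+3)}{4(r+s)}<1 .
\]
In addition, every matrix $X$ satisfies
\begin{equation}\label{REtail}
\|X-\oX\|_F\le\alpha\|\A(X-\oX)\|+\sqrt{(\kappa+3)/(4s)}\,\tail(X).
\end{equation}
\end{proposition}

We shall use the set of normalized errors
\[
\mathcal C:=\Big\{\frac{X-\oX}{\omega(X)}:\ X\ne\oX\Big\},\qquad\omega(X):=\sqrt{\|X-\oX\|_F^2+g(X)} .
\]
The propositions and theorems of this section are proved in Appendix C.

\subsection{Error and approximate rank bounds}

\begin{theorem}\label{thm1}
Suppose that Assumption \ref{ass} holds and that $\varrho:=\rho\alpha^2+\tau^2<1$. For $k\ge1$ put
\[
\Theta_k:=\frac{\|\xi\|^2}{\rho(1-\varrho)}+\varrho^{k-1}\|X^0-\oX\|_F^2 .
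\]
{\bf(a)} We have $\|X^k-\oX\|_F^2\le\varrho\Theta_k$. In particular, if $\tau>0$ and $\rho=\tau(1-\tau)/\alpha^2$, then
\begin{equation}\label{err}
\|X^k-\oX\|_F\le\frac{\alpha\|\xi\|}{1-\tau}+\tau^{k/2}\|X^0-\oX\|_F .
\end{equation}
{\bf(b)} We have $\tail(X^k)\le\sqrt{r\Theta_k}$. If $\sigma_r(\oX)\ge2\sqrt{\Theta_k}>0$, then also $\tail(X^k)\le2\Theta_k/\sigma_r(\oX)$.

\noindent{\bf(c)} The number $\nu:=\sup_{H\in\mathcal C}|\langle\xi,\A H\rangle|$ is at most $\sqrt{3r}\,\|\A^*\xi\|$, and
\[
\|X^k-\oX\|_F\le\frac{3\nu}{\rho(1-\sqrt\varrho)}+\varrho^{k/2}\|X^0-\oX\|_F .
\]
\end{theorem}

\begin{remark}
Under \eqref{oldRE} alone, Theorem \ref{thm1} gives geometric convergence and an approximate rank bound, whatever the singular values of $\oX$ are. If $\sigma_r(\oX)$ is large compared with the noise, the limiting error bound is also smaller than that of \cite{BPS}. Indeed, take $\rho$ as in \eqref{err}, so that $\rho\alpha^2\le1/4$. Let $e$ and $t$ be the upper limits of $\|X^k-\oX\|_F$ and $\tail(X^k)$. Inequality \eqref{REtail} and inequality \eqref{rec} in Appendix C give
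\[
e-\sqrt{\alpha^2\|\xi\|^2+e^2/4}\le t\sqrt{(\kappa+3)/(4s)} .
\]
The left side has slope at least $1/2$ in $e$ and vanishes at $e=2\alpha\|\xi\|/\sqrt3\le\Xi(0)/\sqrt3$. By part (b), $e\le\Xi(0)/\sqrt3+O(\|\xi\|^2/\sigma_r(\oX))$ for fixed $\A$, $r$ and $s$. We do not claim smaller constants when $\sigma_r(\oX)$ is comparable to the noise.
\end{remark}

\subsection{Geometric convergence at the oracle sample size}

Now let $\A$ be given by \eqref{sampling}. Define the population operator $\mathcal B:\R^{n_1\times n_2}\to\R^N$ by
\[
\mathcal BX:=\big(\sqrt{\pi(B)}\,\langle B,X\rangle\big)_{B\in\D},\qquad\text{so that}\quad\|\mathcal BX\|^2=\E\|\A X\|^2 .
\]

\begin{theorem}\label{thm2}
Suppose that \eqref{coh} holds and that Assumption \ref{ass} holds for $\mathcal B$ in place of $\A$, with constants $(\alpha,\tau)$. Let $\epsilon\in(0,1/2]$, and let $m\ge2$ satisfy
\begin{equation}\label{size}
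m\ \ge\ \frac{C\alpha^2}{\epsilon^5(1-\tau)^2}\,K\ln^2n\,\ln^3(mN).
\end{equation}
Then, with probability at least $1-(mN)^{-3}$, the operator $\A$ satisfies Assumption \ref{ass} with
\[
\alpha'=\frac{\alpha}{(1-\epsilon)(1-\gamma)},\qquad\tau'=\frac{\tau+\gamma}{1-\gamma},\qquad\text{where }\gamma:=\frac{\epsilon(1-\tau)}2 .
\]
On this event Theorem \ref{thm1} applies to every noise vector, including one that depends on $\A$. In particular, with $\rho=\tau'(1-\tau')/\alpha'^2$ and for all $k\ge1$,
\begin{equation}\label{main}
\|X^k-\oX\|_F\le\frac{\alpha\|\xi\|}{(1-\epsilon)^2(1-\tau)}+\big(\tau+\epsilon(1-\tau)\big)^{k/2}\|X^0-\oX\|_F .
\end{equation}
\end{theorem}

\begin{remark}
{\bf(a)} By Proposition \ref{propRE}, the hypothesis on $\mathcal B$ holds if the population operator satisfies \eqref{oldRE}. It holds with $(\alpha,\tau)=(1,0)$ if $\pi$ is isotropic on the structure, meaning that $\|\mathcal B(X-\oX)\|=\|X-\oX\|_F$ on $\Omega$. In that case one may run the algorithm with $r=n_1$, $\delta=\infty$ and the largest $K$ allowed by \eqref{size}. The rank, the coherence and the noise level then need not be known.

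{\bf(b)} The linear dependence on $K$ cannot be improved in general. Entry sampling of $\mu$-incoherent $d\times d$ matrices has $K=\mu rd$, and in the sparse sampling regime every method needs order $K\ln d$ entries \cite{CT,Hariri}.

{\bf(c)} If $\Omega$ is a subspace on which $\pi$ is isotropic, the noise factor in \eqref{main} is asymptotically optimal as $\epsilon\to0$. The two matrices $(1\pm\delta/\|\A\oX\|)\oX$ both explain the data $\A\oX$ with noise of norm $\delta$. Any estimator therefore errs by at least $\delta\|\oX\|_F/\|\A\oX\|$ on one of them. The ratio $\|\A\oX\|^2/\|\oX\|_F^2$ has mean $1$ and variance at most $K/m$.

{\bf(d)} Suppose each $\langle B_i,\oX\rangle$ is observed with independent $\mathcal N(0,\sigma^2)$ noise. Then $\|\xi\|$ is about $\sigma$ for every $m$, whereas Lemma \ref{rad} gives $\E\nu\le C\sigma\sqrt{K/m}\,\ln n$. So the limiting error in Theorem \ref{thm1}(c) decays like $m^{-1/2}$.

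{\bf(e)} A law with infinite support can be handled by pooling. Let $\D$ consist of the $m$ measured matrices and $N-m$ further independent draws, with $N\ge m^2$, and let $\pi$ be uniform on $\D$. Given the pool, the measured matrices are distributed as an independent sample conditioned on having no repeated index. That event has probability at least $1/2$. Hence the theorem holds, with twice the failure probability, for each pool that satisfies its hypotheses.
\end{remark}

\begin{example}\label{basis}
Let $\Omega$ lie in a subspace $\mathcal L$ with orthonormal basis $E_1,\dots,E_N$. The uniform distribution on $\D=\{\sqrt NE_a\}$ is isotropic on the structure. For $\mathcal L=\R^{d\times d}$, the condition $\|\mathcal P_{\mathcal T}(E_a)\|_F^2\le2\mu r/d$ gives $K=2\mu rd$. Thus, for $\mu r\le d$, we need $O(\mu rd\ln^5d)$ coefficients in any basis, without the sign condition of \cite{Gross}. A smaller $\mathcal L$ can reduce $K$. For $d\times d$ Hankel matrices with the antidiagonal basis, the bounds $\oP_{ii},\oQ_{ii}\le\mu r/d$ give $K=2\mu r$.
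\end{example}

\begin{example}
Let $\Omega$ consist of diagonal matrices, let the diagonal of $\oX$ have support $S$, and let $B=\operatorname{Diag}(a)$ with $\E aa^\top=I$. Then one can take $K=\max_a\sum_{j\in S}a_j^2$. The signs of the signal are arbitrary, and no pointwise bound on $a_j$ is needed for $j\notin S$. The weighted sparsity used in \cite{RW} is at least $\sum_{j\in S}\max_aa_j^2\ge K$.
\end{example}

\subsection{Comparison with nuclear norm relaxations}

\begin{proposition}\label{sep}
Let $r\ge2$ be a power of two and $n_1=n_2=d:=r^2+1$. Let $\mathcal L$ be either $\R^{d\times d}$ or its subspace of diagonal matrices, and let $N=\dim\mathcal L$. There are an orthonormal basis of $\mathcal L$, a matrix $\oX\in\mathcal L$ of rank $r$, and a matrix $Y\in\mathcal L$ with $\|Y-\oX\|_F>\|\oX\|_F$, such that the sampling of Example \ref{basis} satisfies \eqref{coh} with $K=9N/r$. For $\delta=0$, the following hold with probability at least $1-m/N$.

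{\bf(a)} If $\Omega$ contains $\oX$ and $Y$, then $\oX$ does not minimize the nuclear norm on $\mathcal F$.

{\bf(b)} If $\Omega$ is the segment joining $\oX$ and $Y$, then every iterate of \cite[Algorithm 3.1]{BPS} equals $Y$, for every choice of its function $\phi$ and its penalty parameters.
\end{proposition}

For diagonal matrices, these methods fail with probability at least $1/2$ whenever $m\le r^2/2$, while Algorithm \ref{alg} succeeds with $O(r\ln^5r)$ measurements. For $\mathcal L=\R^{d\times d}$ the two numbers are $d^2/2$ and $O(d^{3/2}\ln^5d)$. The matrix $Y$ has rank one, so even an exact solution of \eqref{model} misses $\oX$ here. This is why the coherence bound has to enter the relaxation.

\section{Conclusions}

We have shown that a multi-stage convex relaxation converges geometrically without a lower bound on the singular values of the target. For random measurements, a condition on the second moment and the tangent space bound \eqref{coh} are enough, for every dictionary and every convex structure set. We do not know whether the five logarithmic factors in \eqref{size} can be reduced to one. It would also be useful to have a fast solver for \eqref{sub}, and an extension to measurements drawn in dependent blocks.

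\section*{Appendix A}

This appendix bounds the Rademacher and Gaussian complexities of $\mathcal C$. The variables $\zeta_1,\zeta_2,\dots$ are independent, and are either all uniform signs or all standard Gaussian. We use \cite[Theorem 4.1.1]{Tropp}: for fixed $H_i\in\R^{n_1\times n_2}$,
\begin{equation}\label{tropp}
\E\Big\|\sum_i\zeta_iH_i\Big\|\le\sqrt{2v\ln n},\qquad v:=\max\Big\{\Big\|\sum_iH_iH_i^\top\Big\|,\Big\|\sum_iH_i^\top H_i\Big\|\Big\}.
\end{equation}
In our setting the two variance matrices may have very large norms. The next lemma keeps them as weights.

\begin{alemma}\label{khin}
Let $B_1,\dots,B_M\in\R^{n_1\times n_2}$ be fixed. Put $S=\sum_i\zeta_iB_i$, $R_1=\sum_iB_iB_i^\top$ and $R_2=\sum_iB_i^\top B_i$. There are random matrices $W_1,W_2$ such that
\[
S=R_1^{1/2}W_1+W_2R_2^{1/2}\qquad\text{and}\qquad\E\|W_1\|+\E\|W_2\|\le C\ln n .
\]
\end{alemma}

\begin{proof}
For $k\in\mathbb Z$, let $\Pi_k$ and $\Pi'_k$ be the spectral projectors of $R_1$ and $R_2$ for the interval $[4^k,4^{k+1})$. Negative powers of $R_1$ and $R_2$ are taken on their ranges. These ranges contain the column and row spaces of each $B_i$, so $B_i=\sum_{k,l}\Pi_kB_i\Pi'_l$. The required identity therefore holds with
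\[
W_1:=R_1^{-1/2}\sum_{k\ge l}\Pi_kS\Pi'_l,\qquad W_2:=\sum_{k<l}\Pi_kS\Pi'_l\,R_2^{-1/2}.
\]
Let $J=\lceil\ln n\rceil$ and split $W_1=\sum_i\zeta_iH_i+\sum_i\zeta_iH'_i$, where
\[
H_i:=R_1^{-1/2}\sum_{0\le k-l<J}\Pi_kB_i\Pi'_l,\qquad H'_i:=R_1^{-1/2}\sum_{k-l\ge J}\Pi_kB_i\Pi'_l .
\]
For $x\in\R^{n_1}$ put $x_l=\sum_{k:\,0\le k-l<J}\Pi_kx$. Orthogonality and the definition of $R_1$ give
\[
\sum_i\|H_i^\top x\|^2=\sum_l\sum_i\|\Pi'_lB_i^\top R_1^{-1/2}x_l\|^2\le\sum_l\|x_l\|^2\le J\|x\|^2 .
\]
For $y\in\R^{n_2}$ put $y_k=\sum_{l:\,0\le k-l<J}\Pi'_ly$. Then
\[
\sum_i\|H_iy\|^2\le\sum_k4^{-k}\langle y_k,R_2y_k\rangle\le\sum_l\sum_{k\ge l}4^{l+1-k}\|\Pi'_ly\|^2\le\tfrac{16}3\|y\|^2 .
\]
By \eqref{tropp}, $\E\|\sum_i\zeta_iH_i\|\le\sqrt{2\max(J,6)\ln n}$. For the other part,
\[
\E\Big\|\sum_i\zeta_iH'_i\Big\|_F^2=\sum_i\|H'_i\|_F^2\le\sum_l4^{-l-J}\tr(\Pi'_lR_2)\le4^{1-J}n_2\le4 .
\]
Hence $\E\|W_1\|\le C\ln n$. The same estimates apply to $W_2^\top$, with the two sides exchanged and the offset $0$ omitted from the sums.
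\end{proof}

\begin{alemma}\label{rad}
For every $M\ge1$ and all $B_1,\dots,B_M\in\D$, repetitions allowed,
\[
\E\sup_{H\in\mathcal C}\Big|\sum_{i=1}^M\zeta_i\langle B_i,H\rangle\Big|\le C\sqrt{KM}\,\ln n .
\]
\end{alemma}

\begin{proof}
Use the notation of Lemma \ref{khin}. Fix $X\neq\oX$, and put $\Delta=X-\oX$ and $Z=(I-\oP)X(I-\oQ)$. Then $\Delta=\mathcal P_{\mathcal T}(\Delta)+Z$. Let $(P,F)$ attain $h_1(X)$, so that
\[
R_1^{1/2}Z=\big[R_1^{1/2}(I-\oP)P^{1/2}\big]\big[F(I-\oQ)\big].
\]
Since $P,\oP\in\mathcal K_1$, the first factor has Frobenius norm at most
\[
\langle P,R_1\rangle^{1/2}+\langle\oP,R_1\rangle^{1/2}\le2\sqrt{KM}.
\]
For the second factor, use $\|X\oQ\|_F\le\|F\oQ\|_F$ and $X(I-\oQ)=\Delta(I-\oQ)$:
\[
\|F(I-\oQ)\|_F^2\le\|F\|_F^2-\|X\oQ\|_F^2=g_1(X)+\|\Delta(I-\oQ)\|_F^2\le2\omega(X)^2 .
\]
Thus $\|R_1^{1/2}Z\|_*\le\sqrt{8KM}\,\omega(X)$. The same argument with $h_2$ gives the same bound for $\|ZR_2^{1/2}\|_*$. By Lemma \ref{khin},
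\begin{align*}
|\langle S,\Delta\rangle|&\le\|\mathcal P_{\mathcal T}(S)\|_F\|\Delta\|_F+\|W_1\|\|R_1^{1/2}Z\|_*+\|W_2\|\|ZR_2^{1/2}\|_*\\
&\le\Big[\|\mathcal P_{\mathcal T}(S)\|_F+\sqrt{8KM}\,\big(\|W_1\|+\|W_2\|\big)\Big]\omega(X).
\end{align*}
The bracket does not depend on $X$. By \eqref{coh} and \eqref{PT}, $\E\|\mathcal P_{\mathcal T}(S)\|_F^2\le2KM$. Taking expectations proves the lemma.
\end{proof}

\section*{Appendix B}

This appendix turns a complexity bound into a uniform comparison of second moments. Let $\mathcal G$ be a class of real functions on $\D$ such that, for uniform signs $\zeta_i$,
\begin{equation}\label{G}
\E\sup_{f\in\mathcal G}\Big|\sum_{i=1}^M\zeta_if(B_i)\Big|\le\sqrt M\qquad\text{for all }M\ge1\text{ and }B_1,\dots,B_M\in\D .
\end{equation}
The case $M=1$ shows that $|f|\le1$ for all $f\in\mathcal G$.

\begin{alemma}\label{net}
For each $u\in(0,1]$ there is a set $\mathcal N_u$ of functions on $\D$, with $\ln|\mathcal N_u|\le Cu^{-2}\ln^2(2N/u)$, such that every $f\in\mathcal G$ is within $u$ of a member of $\mathcal N_u$ in the supremum norm.
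\end{alemma}

\begin{proof}
Let $v=u/8$ and $M=\lceil4/v^2\rceil$. For each $(B_1,\dots,B_M)\in\D^M$ and each pattern $(\lfloor f(B_i)/v\rfloor)_{i\le M}$ that occurs in $\mathcal G$, select one function of $\mathcal G$ with that pattern. The selected functions form a set $\mathcal G_0$ with $|\mathcal G_0|\le(4N/v)^M$.

Fix $f\in\mathcal G$ and a distribution $w$ on $\D$, and draw $B_1,\dots,B_M$ independently from $w$. We use two standard facts \cite[Lemmas 26.2 and 26.9]{SB}. The expected supremum of the true mean minus the empirical mean is at most twice the Rademacher average. Applying a $1$-Lipschitz map to each coordinate does not increase that average. With the maps $t\mapsto|f(B_i)-t|$ and \eqref{G}, they give
\[
\E\sup_{f'\in\mathcal G}\Big(\E_w|f-f'|-\frac1M\sum_{i=1}^M|f(B_i)-f'(B_i)|\Big)\le\frac2{\sqrt M}\le v .
\]
Choose a sample for which the supremum is at most $v$. The function $f'\in\mathcal G_0$ that has the pattern of $f$ on this sample satisfies $\E_w|f-f'|\le2v$.

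Since $w$ was arbitrary, the minimax theorem gives a random $f'\in\mathcal G_0$ with $\E|f(B)-f'(B)|\le2v$ for every $B\in\D$. By Markov's inequality, $|f(B)-f'(B)|>u$ has probability at most $1/4$. Let $q$ be the least odd integer greater than $8\ln N$, and take the pointwise median of $q$ independent copies of $f'$. By Hoeffding's inequality, it differs from $f$ by more than $u$ at a given $B$ with probability at most $e^{-q/8}<1/N$. So some median of $q$ members of $\mathcal G_0$ is within $u$ of $f$ everywhere. Let $\mathcal N_u$ consist of all such medians. Then $\ln|\mathcal N_u|\le qM\ln(4N/v)$, as required.
\end{proof}

\begin{alemma}\label{dev}
Let $m\ge2$ and $\epsilon\in(0,1/2]$, and let $\widehat\pi$ be the empirical distribution of $m$ independent draws from $\pi$. With probability at least $1-(mN)^{-3}$,
\[
\|f\|_{L_2(\pi)}\le\frac{\|f\|_{L_2(\widehat\pi)}}{1-\epsilon}+C\sqrt{\frac{\ln^3(mN)}{\epsilon^3m}}\qquad\text{for all }f\in\mathcal G .
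\]
\end{alemma}

\begin{proof}
Put $\Lambda=\ln(mN)$ and $\eta=\epsilon/3$. If $\eta<m^{-1/2}$, the claim follows from $|f|\le1$. So assume $\eta\ge m^{-1/2}$. For a fixed set $E\subseteq\D$ we have $\E e^{-\eta m\widehat\pi(E)}\le e^{-\eta(1-\eta)m\pi(E)}$. Hence, for $x>0$,
\begin{equation}\label{chern}
(1-\eta)\pi(E)\le\widehat\pi(E)+\frac{x}{\eta m}
\end{equation}
fails with probability at most $e^{-x}$.

Let $u$ range over the powers of two in $[1/(2m),1]$, of which there are at most $2m$. By Lemma \ref{net}, $\ln|\mathcal N_u|\le C\Lambda^2/u^2$. Each $f'\in\mathcal N_u$ has at most $N+1$ distinct level sets $\{|f'|>t\}$. By a union bound, with probability at least $1-(mN)^{-3}$, inequality \eqref{chern} holds for all these level sets with $x=C\Lambda^2/u^2$. We work on this event.

Let $f\in\mathcal G$ and $t\in[m^{-1/2},1]$. Choose a power of two $u\in(\eta t/2,\eta t]$, which lies in the range above, and choose $f'\in\mathcal N_u$ within $u$ of $f$. Then
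\[
\{|f|>t\}\subseteq\{|f'|>(1-\eta)t\}\subseteq\{|f|>(1-2\eta)t\}.
\]
Applying \eqref{chern} to the middle set gives
\[
(1-\eta)\,\pi\{|f|>t\}\le\widehat\pi\{|f|>(1-2\eta)t\}+\frac{C\Lambda^2}{\eta^3t^2m}.
\]
Multiply by $2t$ and integrate over $[m^{-1/2},1]$. The levels below $m^{-1/2}$ contribute at most $1/m$ to $\|f\|_{L_2(\pi)}^2$, so
\[
(1-\eta)\|f\|_{L_2(\pi)}^2\le\frac{\|f\|_{L_2(\widehat\pi)}^2}{(1-2\eta)^2}+\frac{C\Lambda^3}{\eta^3m}.
\]
Take square roots and use $(1-2\eta)\sqrt{1-\eta}\ge1-\epsilon$.
\end{proof}

\section*{Appendix C}

This appendix proves the results of Section \ref{sec4}.

\begin{proof}[Proof of Proposition \ref{propRE}]
After scaling $\A$ we may assume $\vartheta_-(2r+s)=1$, so that $\alpha=1$. Let $\Delta=X-\oX$ have the SVD $\sum_id_iu_iv_i^\top$, and put $t=\sum_{i>2r}d_i$. If $t=0$, then $\rank(\Delta)\le2r$ and both claims are immediate. So let $t>0$. Weyl's inequality gives $d_{i+r}\le\sigma_i(X)$. By this and Lemma \ref{pen}(b),
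\begin{equation}\label{gt}
t\le\tail(X),\qquad g(X)\ge t^2/r+d_{2r}t .
\end{equation}

Let $j$ be the number of indices $i>2r$ with $d_i>t/s$; then $j<s$. Write $\Delta=U+Z$, where $U$ consists of the first $2r+j$ terms of the SVD. The singular values of $Z$ are at most $t/s$, and their sum is at most $(s-j)t/s$. The polytope $\{z:\ 0\le z_i\le1,\ \sum_iz_i\le s-j\}$ has only $0$--$1$ vertices. Therefore $Z$ is a convex combination of matrices $\widehat Z$ with
\[
\langle U,\widehat Z\rangle=0,\qquad\rank(\widehat Z)\le s-j,\qquad\|\widehat Z\|_F^2\le t^2/s .
\]

Put $x=\|\A U\|$, $y=\|U\|_F$ and $\beta=t\sqrt{(\kappa-1)/s}$. Note that $x\ge y>0$. The quadratic form $\|\A(\cdot)\|^2-\|\cdot\|_F^2$ is nonnegative on the span of $U$ and $\widehat Z$. The Cauchy--Schwarz inequality for this form gives $|\langle\A U,\A\widehat Z\rangle|\le\beta\sqrt{x^2-y^2}$. Averaging over $\widehat Z$ and using $2y\sqrt{x^2-y^2}\le x^2$, we get
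\[
x\|\A\Delta\|\ge\langle\A U,\A\Delta\rangle\ge x^2-\beta\sqrt{x^2-y^2}\ge\frac{x^2}{y}\Big(y-\frac\beta2\Big).
\]
Hence $y\le\|\A\Delta\|+\beta/2$. By the triangle inequality in $\R^2$,
\[
\|\Delta\|_F=\sqrt{y^2+\|Z\|_F^2}\le\|\A\Delta\|+\sqrt{\beta^2/4+\|Z\|_F^2}.
\]
We have $\|Z\|_F^2\le t^2/s$ and $\|Z\|_F^2\le d_{2r}t$. The first bound and \eqref{gt} give \eqref{REtail}. Combining the two bounds with weights $1-\tau^2$ and $\tau^2$ gives
\[
\frac{\beta^2}4+\|Z\|_F^2\le\Big(\frac{\kappa+3}4-\tau^2\Big)\frac{t^2}s+\tau^2d_{2r}t=\tau^2\Big(\frac{t^2}r+d_{2r}t\Big)\le\tau^2g(X).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Write $\Delta^k=X^k-\oX$, $e_k=\|\Delta^k\|_F$ and $V_k=\|\A\Delta^k\|^2/\rho+g(X^k)$. For $k\ge1$, Assumption \ref{ass} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eV}
e_k^2\le\varrho V_k .
\end{equation}
The function
\[
f_k(X):=h(X)-2\langle X^{k-1},X\rangle+\|X^{k-1}\|_F^2=g(X)+\|X-X^{k-1}\|_F^2
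\]
is convex, and $X^k$ minimizes $\|\A X-b\|^2+\rho f_k(X)$ on the convex set $\mathcal F$. Since $\oX\in\mathcal F$, the directional derivative at $X^k$ toward $\oX$ is nonnegative. Hence
\[
-2\langle\A\Delta^k-\xi,\A\Delta^k\rangle+\rho\big(f_k(\oX)-f_k(X^k)\big)\ge0 .
\]
By Lemma \ref{pen}(a), $f_k(\oX)=e_{k-1}^2$. Also $f_k(X^k)\ge g(X^k)$. Therefore
\begin{equation}\label{basic}
\|\A\Delta^k\|^2+\rho V_k\le2\langle\xi,\A\Delta^k\rangle+\rho e_{k-1}^2 .
\end{equation}
Since $2\langle\xi,\A\Delta^k\rangle\le\|\xi\|^2+\|\A\Delta^k\|^2$, it follows that
\begin{equation}\label{rec}
V_k\le\|\xi\|^2/\rho+e_{k-1}^2 .
\end{equation}
Induction with \eqref{eV} and \eqref{rec} gives $V_k\le\Theta_k$, and so $e_k^2\le\varrho\Theta_k$. For $\rho=\tau(1-\tau)/\alpha^2$ we have $\varrho=\tau$, and \eqref{err} follows. This proves (a).

Lemma \ref{pen}(b) with $y=\sigma(X^k)$ gives $\tail(X^k)^2/r+\sigma_r(X^k)\tail(X^k)\le\Theta_k$. Together with $\sigma_r(X^k)\ge\sigma_r(\oX)-\sqrt{\Theta_k}$, this proves (b).

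For (c), Weyl's inequality and Lemma \ref{pen}(b) show that every $X$ satisfies
\[
\|X-\oX\|_*\le\sqrt{2r}\,\|X-\oX\|_F+\sqrt{rg(X)}\le\sqrt{3r}\,\omega(X).
\]
This gives the bound on $\nu$. By \eqref{eV}, $\omega(X^k)^2\le2V_k$, so \eqref{basic} implies $V_k\le(3\nu/\rho)\sqrt{V_k}+e_{k-1}^2$. Thus $\sqrt{V_k}\le3\nu/\rho+e_{k-1}$, and $e_k\le3\nu/\rho+\sqrt\varrho\,e_{k-1}$. Iterating this inequality proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $L=C\sqrt K\ln n$, with the constant of Lemma \ref{rad}. The class of functions $B\mapsto\langle B,H\rangle/L$ with $H\in\mathcal C$ does not depend on the sample and satisfies \eqref{G}. Apply Lemma \ref{dev}. If the constant in \eqref{size} is large enough, then $L$ times the additive term in that lemma is at most $\gamma/\alpha$. So, with the stated probability,
\[
\|\mathcal B(X-\oX)\|\le\frac{\|\A(X-\oX)\|}{1-\epsilon}+\frac\gamma\alpha\,\omega(X)\qquad\text{for all }X .
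\]
Insert this into the assumption on $\mathcal B$ and use $\omega(X)\le\|X-\oX\|_F+\sqrt{g(X)}$. For $X\in\Omega$ we obtain
\[
(1-\gamma)\|X-\oX\|_F\le\frac{\alpha}{1-\epsilon}\|\A(X-\oX)\|+(\tau+\gamma)\sqrt{g(X)} .
\]
This is Assumption \ref{ass} with $(\alpha',\tau')$. Since $1-\tau'=(1-\tau)(1-\epsilon)/(1-\gamma)$, we have
\[
0<\tau'\le\tau+\epsilon(1-\tau)<1,\qquad\frac{\alpha'}{1-\tau'}=\frac{\alpha}{(1-\epsilon)^2(1-\tau)} .
\]
Now \eqref{main} follows from \eqref{err}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sep}]
Let $Y=\operatorname{Diag}(0,\dots,0,-1)$. We first choose a projector $\oP\in\mathcal L$ of rank $r$ with $\oP Y=0$, and an orthonormal basis $\{E_a\}$ of $\mathcal L$ that contains $Y$, such that $\|\oP E_a\|_F^2\le1/r$ and $\|E_a\oP\|_F^2\le1/r$ for all $a$.
\begin{itemize}
\item If $\mathcal L=\R^{d\times d}$, let $\oP$ be block diagonal, with $r$ blocks of size $r\times r$ whose entries all equal $1/r$, followed by a zero. Take the matrix units as the basis, with the last one negated.
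\item If $\mathcal L$ is the diagonal subspace, let $\oP$ project onto the first $r$ coordinates. Take $Y$ and the matrices $\operatorname{Diag}(a/r,0)$, where $a$ ranges over the rows of a Hadamard matrix of order $r^2$.
\end{itemize}

Set $\oX=(2/r)\oP$. Then $\oQ=\oP$, $\|\oX\|_*=2$, $\|\oX\|_F=2/\sqrt r$ and $\langle\oX,Y\rangle=0$. In particular, $\|Y-\oX\|_F>\|\oX\|_F$. Let $O$ be the rotation of $\mathcal L$, in the plane spanned by $Y$ and $\oX$, that sends $Y$ to $(Y-\oX)/\|Y-\oX\|_F$. Its angle is $\arctan(2/\sqrt r)$, so $\|OE_a-E_a\|_F\le2/\sqrt r$. Hence $\|\oP(OE_a)\|_F$ and $\|(OE_a)\oQ\|_F$ are at most $3/\sqrt r$. The basis $\{OE_a\}$ therefore gives \eqref{coh} with $K=9N/r$.

With probability at least $1-m/N$ the element $OY$ is not sampled. On this event $\A Y=\A\oX$. Since $\|Y\|_*=1<\|\oX\|_*$, part (a) follows.

In part (b), $\mathcal F$ consists of the matrices $X_t=t\oX+(1-t)Y$ with $0\le t\le1$, and $\|X_t\|_*=1+t$. So the first stage returns $Y$. Each later stage of \cite[Algorithm 3.1]{BPS} minimizes $\|X\|_*-\langle W,X\rangle$ on $\mathcal F$, where $W$ has the singular vectors of the previous iterate. By the construction in \cite[Section 3]{BPS}, zero singular values receive the weight $t^*=\arg\min_{[0,1]}\phi<1$, and positive ones receive weights in $[t^*,1]$. If the previous iterate is $Y$, then $W=wY+W'$ with $w\in[t^*,1]$, $\langle W',Y\rangle=0$ and $\|W'\|\le t^*$. Thus
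\[
\|X_t\|_*-\langle W,X_t\rangle\ge(1-t)(1-w)+2t(1-t^*),
\]
with equality at $t=0$. Since $2(1-t^*)>1-w$, the unique minimizer is again $Y$.
\end{proof}

\end{document}
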